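# Conference Paper Assignment with Unknown Weights: Approximating All Order Weighted Averages at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Σ-OWA assignment of papers to reviewers maximizes the sum of the reviewers' order weighted average (OWA) utilities, for a weight vector chosen by the organizer. We ask how much is lost if the organizer does not know the right vector. We assume that utilities are non-negative, that each reviewer receives at most $d$ papers, and that all reviewers are evaluated by the same unknown non-increasing vector. We find the exact worst-case loss factor of every choice of vector, under worst-case tie-breaking. It is $d$ for utilitarian weights and about $\sqrt d/2$ for harmonic weights. An explicit vector attains the minimum, about $(d/4)^{1/3}$, and no rule that maximizes a sum of individual scores does better. Other rules do exponentially better: we compute in polynomial time one assignment that is within a factor $(1+o(1))\ln d/\ln\ln d$ of the optimum for all vectors simultaneously. This is best possible, including the leading constant, even for lotteries. Finally, there is always a lottery with the same asymptotic factor for all symmetric norms.

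## 1 Introduction

A program chair who assigns papers to reviewers has to decide what makes a set of papers good for a reviewer. Perhaps every paper counts equally. Perhaps a reviewer is content with one or two papers that she really wanted. The same decision arises whenever agents receive several indivisible goods, such as courses or shifts.

Lian, Mattei, Noble and Walsh [10] turn this decision into a parameter. Each reviewer's utilities are sorted and weighted by a non-increasing vector $\alpha$, and a *Σ-OWA assignment* maximizes the sum of the results. They show that such an assignment can be found in polynomial time. They experiment with the harmonic vector $(1,\frac12,\frac13,\dots)$ of Proportional Approval Voting (PAV), and they ask for axioms that identify good vectors.

Bids on individual papers, however, do not reveal how reviewers value sets of papers. The chair may optimize for one vector while the reviewers judge the outcome by another. This raises two questions. Which vector is the safest to use? And is there an assignment that is good for all vectors, so that the chair need not choose?

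**Contributions.** We answer both questions for non-negative utilities, with arbitrary upper and lower capacities and conflicts of interest. Let $d$ bound the number of papers per reviewer. Call an assignment $\rho$-robust if it is within a factor $\rho$ of optimal for every non-increasing vector, the same vector being applied to all reviewers.

- We give a formula for the worst-case robustness of the Σ-OWA assignments of any non-increasing vector (Theorem 1).
- We find an optimal vector for every $d$. Its ratio lies between $(d/4)^{1/3}$ and $(d/4)^{1/3}+1$. Under worst-case tie-breaking it is optimal among all rules that maximize a sum of individual scores (Theorem 2).
- We give a polynomial-time algorithm with ratio $(1+o(1))\ln d/\ln\ln d$ (Theorem 3). A matching lower bound holds even for lotteries and approval bids with conflicts (Theorem 4).
- We show that a lottery achieves the same asymptotic ratio when OWAs are replaced by arbitrary symmetric norms (Theorem 5). This is an existence result.

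## 2 Preliminaries

We call reviewers *agents* and papers *objects*, and write $[d]=\{1,\dots,d\}$. All asymptotic statements are for $d\to\infty$ and are uniform over instances.

### 2.1 Feasible Assignments

An instance has agents $N$, objects $O$, and a set of acceptable pairs $(i,j)\in N\times O$, each with a utility $u_i(j)\ge0$. The other pairs are *conflicts*. Every agent and every object has an integer lower and upper capacity. The upper capacities of the agents are at most $d$, where $d\ge2$. In statements about running time, utilities are rational.

A feasible assignment is a set of acceptable pairs that respects all capacities. We assume that one exists. We identify assignments with their incidence vectors and let $P$ be the convex hull of the feasible ones. By flow integrality, $P$ is described by the capacity constraints and $0\le x\le1$. A *lottery* is a probability distribution over feasible assignments.

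### 2.2 Evaluating an Assignment

Let $\omega_i(A)\in\mathbb R^d$ list the utilities of agent $i$'s objects in non-increasing order, padded with zeros. An *OWA vector* is a vector with $\alpha_1\ge\dots\ge\alpha_d\ge0$ and $\alpha_1>0$. Put
$$W_\alpha(A)=\sum_{i\in N}\alpha\cdot\omega_i(A),\qquad \mathrm{OPT}_\alpha=\max_A W_\alpha(A).$$
When $\alpha$ consists of $k$ ones followed by zeros we write $W_k$ and $\mathrm{OPT}_k$. For $k>d$ we set $W_k=W_d$. We let $A_k$ be an assignment that maximizes $W_k$; it can be found in polynomial time [10, Theorem 1]. Note that $\mathrm{OPT}_k$ is non-decreasing in $k$.

### 2.3 Evaluating a Fractional Assignment

A *layer* is a pair $(i,\theta)$ with $i\in N$ and $\theta\ge0$. Its *count* under $x\in P$ is
$$n_x(i,\theta)=\sum_{j:\,u_i(j)>\theta}x_{ij}.$$
For a function $F$ on layers, $\int F$ denotes $\sum_i\int_0^\infty F(i,\theta)\,d\theta$.

Let $h_\alpha(a)=\alpha_1+\dots+\alpha_a$, extended linearly between consecutive integers. Then $W_\alpha(A)=\int h_\alpha(n_A)$. We use this identity to extend $W_\alpha$ to a concave function on $P$:
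$$W_\alpha(x)=\int h_\alpha(n_x),\qquad W_k(x)=\int\min(k,n_x).$$

A feasible assignment $A$ is a *rounding* of $x$ if $\lfloor n_x\rfloor\le n_A\le\lceil n_x\rceil$ on every layer. The next lemma uses a known rounding method [2, 13].

**Lemma 1.** *For every $x\in P$ there is a lottery over roundings of $x$ with $\mathbb E\,W_\alpha(A)=W_\alpha(x)$ for all $\alpha$. For rational $x$ it can be listed in polynomial time.*

*Proof.* Give each agent a directed path that starts at a common source. The path has one node for each of her acceptable objects, in order of non-decreasing utility. Join each such node to its object, and join each object to a sink.

The point $x$ defines a flow in this network. Every $x_{ij}$, every load of an agent or object, and every count with a non-empty defining sum is the flow on some arc. Bound each arc by the floor and the ceiling of its flow. The resulting flow polytope is integral, so our flow decomposes in polynomial time into a convex combination of integral flows.

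Capacities are integers, so these flows are roundings of $x$. The claim follows because $h_\alpha$ is affine between consecutive integers. ∎

## 3 Background and Related Work

The closest model is that of robust matchings. Hassin and Rubinstein [6] find a matching whose $k$ heaviest edges are within a factor $\sqrt2$ of optimal for every $k$. Matuschke, Skutella and Soto [11] obtain the factor $\ln4$ with lotteries, and they turn lotteries into single matchings when $k$ is large. In that model the $k$ heaviest edges are taken from the whole solution. Here every agent counts her own $k$ best objects, and no constant factor is possible.

For knapsack problems, Kobayashi and Takazawa [8] bound the robustness of lotteries between $\Omega(\log\mu/\log\log\mu)$ and $O(\log\mu)$, where $\mu$ is an exchange parameter. Randomizing over the optima for $k=1,2,4,\dots$ is a standard way to obtain such a logarithmic bound, and it gives $O(\log d)$ in our setting too. We improve this bound, remove the randomization, and determine the leading constant.

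Lackner and Skowron [9] measure how well committee rules approximate the approval and Chamberlin–Courant scores. These are the analogues of $W_d$ and $W_1$. They show that PAV loses a factor $\Theta(\sqrt k)$ in approval score for committees of size $k$. Corollary 1 is an exact counterpart for assignments.

Reducing simultaneous approximation to top-$k$ sums is a standard use of majorization [3, 5]. Barman and Sundaram [1] approximate all $p$-means simultaneously under identical subadditive valuations. There the unknown function aggregates across agents, while ours aggregates within each bundle. Lemma 2 follows the method used to compute and optimize the price of anarchy in utility design [4, 12], in which an optimality condition is reduced to inequalities between a few integers. To our knowledge, the robustness of Σ-OWA assignments has not been studied before.

## 4 Robust Σ-OWA Assignments

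An assignment or lottery is **$\rho$-robust** if $\rho\cdot\mathbb E\,W_\beta(A)\ge\mathrm{OPT}_\beta$ for every OWA vector $\beta$. Its *ratio* is the least such $\rho\ge1$.

> **Robust Σ-OWA Assignment**
>
> *Input:* An instance in which each agent receives at most $d$ objects.
>
> *Question:* Find a feasible assignment whose ratio is as small as possible.

**Example 1.** There are two agents, each with capacity $[0,2]$, and two objects, each assigned exactly once. Agent 1 values both objects at $v=1+\sqrt2$, and agent 2 values both at $1$.

| Objects given to agent 1 | $W_1$ | $W_2$ |
|---|---|---|
| 2 | $v$ | $2v$ |
| 1 | $v+1$ | $v+1$ |
| 0 | $1$ | $2$ |

Since $(v+1)/v=2v/(v+1)=\sqrt2$, no assignment has ratio below $\sqrt2$.

With $\beta_{d+1}=0$ we have $W_\beta=\sum_k(\beta_k-\beta_{k+1})W_k$, and the coefficients are non-negative. This gives the following.

**Observation 1.** *An assignment or lottery is $\rho$-robust if and only if $\rho\cdot\mathbb E\,W_k(A)\ge\mathrm{OPT}_k$ for all $k\in[d]$.*

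### 4.1 The Ratio of an OWA Vector

The ratio of a rule is the supremum of the ratios of the assignments that it may return, over all instances with the given $d$. Let $\rho(\alpha)$ be the ratio of the rule that may return any maximizer of $W_\alpha$.

**Lemma 2.** *Let $0<r\le1$. Suppose that for every $k\in[d]$ there is a $\mu\ge0$ such that*
$$\mu\,\alpha_q(q-b)\le\min(q,k)-rb\qquad\text{for all }q\in[d]\text{ and }b\in\{0,k\}\text{ with }b<q,\tag{1}$$
$$rk-a\le\mu\,\alpha_{a+1}(k-a)\qquad\text{for all integers }0\le a<k.\tag{2}$$
*Then $\rho(\alpha)\le1/r$.*

*Proof.* For $a,b\in\{0,\dots,d\}$ define
$$D(a,b)=\begin{cases}\alpha_{a+1}(b-a)&\text{if }b>a,\\ 0&\text{if }b=a,\\ \alpha_a(b-a)&\text{if }b<a.\end{cases}$$
Let $A$ maximize $W_\alpha$, let $B$ be feasible, and put $x=A+(B-A)/d$. Counts under $x$ and $A$ differ by at most one. Hence $h_\alpha(n_x)-h_\alpha(n_A)=D(n_A,n_B)/d$ on every layer. Lemma 1 gives $W_\alpha(x)\le W_\alpha(A)$, so
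$$\int D(n_A,n_B)\le0.\tag{3}$$

Fix $k$ and its $\mu$. We claim that for all $a,b\in\{0,\dots,d\}$,
$$\min(a,k)+\mu D(a,b)-r\min(b,k)\ge0.\tag{4}$$
For fixed $a$, the left side is piecewise linear in $b$ with breakpoints $a$ and $k$, and it is non-decreasing for $b\ge k$. So it suffices to check $b\in\{0,a,k\}$. The case $b=a$ holds because $r\le1$. The cases $b=0<a$ and $b=k<a$ are (1) with $q=a$. The case $b=k>a$ is (2).

Integrate (4) with $a=n_A$ and $b=n_B$. By (3) we get $W_k(A)\ge rW_k(B)$, and Observation 1 applies. ∎

**Theorem 1.** *For every OWA vector $\alpha$,*
$$\rho(\alpha)=\max\ \frac{k\,\alpha_q(q-b)+b\,\alpha_{a+1}(k-a)}{a\,\alpha_q(q-b)+\min(q,k)\,\alpha_{a+1}(k-a)},\tag{5}$$
*where the maximum is over integers $0\le a<k\le d$, indices $q\in[d]$ with $\alpha_q>0$, and $b\in\{0,k\}$ with $b<q$.*

*Proof.* All denominators are positive. Let $1/r$ be the maximum. The choice $(k,a,q,b)=(1,0,1,0)$ shows that $r\le1$.

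For the upper bound, fix $k$ and let
$$\mu=\min_{q,b}\frac{\min(q,k)-rb}{\alpha_q(q-b)}\ge0,$$
with $q$ and $b$ as in the statement. Then (1) holds; it is trivial when $\alpha_q=0$. The bound $1/r$ on the fraction in (5) rearranges to
$$(rk-a)\,\alpha_q(q-b)\le(\min(q,k)-rb)\,\alpha_{a+1}(k-a).$$
For the minimizing pair $(q,b)$ this is (2). Lemma 2 gives $\rho(\alpha)\le1/r$.

For the lower bound, fix $k,a,q,b$. Take $kq-ab$ objects, each assigned exactly once, and two groups of agents:

- $q-b$ *left* agents, with capacity $[a,k]$ and utility $\alpha_q$ for every object;
- $k-a$ *right* agents, with capacity $[b,q]$ and utility $\alpha_{a+1}$ for every object.

Let $A$ give $a$ objects to each left agent and $q$ to each right agent. Let $B$ give them $k$ and $b$ objects respectively. Both use exactly $kq-ab$ objects.

Up to renaming objects, every feasible assignment arises from $A$ by moving objects from right agents to left agents. Each move adds at most $\alpha_q\alpha_{a+1}$ to $W_\alpha$ and removes at least that much. So $A$ maximizes $W_\alpha$, and $W_k(B)/W_k(A)$ is the fraction in (5). ∎

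**Corollary 1.** *The utilitarian vector $(1,\dots,1)$ has ratio $d$. The harmonic vector has ratio*
$$\max\Big\{2-\frac1d,\ \max_{0\le a<d}\frac{d(a+1)}{a^2+d}\Big\}=\frac{\sqrt d}2+O(1).$$

*Proof.* For the utilitarian vector, use $W_k\ge W_d/d$ for the upper bound and $(k,a,q,b)=(1,0,d,0)$ for the lower bound.

For the harmonic vector, the tuples $(1,0,d,1)$ and $(d,a,1,0)$ give the lower bound. Let $1/r$ be the displayed maximum. For $k=1$ take $\mu=r$. Then (2) is immediate, and (1) follows from $r(2-1/d)\le1$.

For $k\ge2$ take $\mu=1$. Condition (1) is clear for $b=0$. For $b=k$ it follows from
$$1-\frac kq\le1-\frac2d\le1-\frac1{2d-1}\le k(1-r).$$
Condition (2) follows from
$$\frac ak+\frac{1-a/k}{a+1}\ge\frac ad+\frac{1-a/d}{a+1}=\frac{a^2+d}{d(a+1)}\ge r.$$
For the estimate, use $a^2+d\ge2a\sqrt d$ and the choice $a=\lfloor\sqrt d\rfloor$. ∎

### 4.2 An Optimal OWA Vector

Let $\rho_d$ be the least $\rho\ge1$ such that
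$$a+(d-a)\frac{\rho-1}{a}\ \ge\ \frac d\rho\qquad\text{for all }a\in[d-1].\tag{6}$$
The left side increases with $\rho$, the right side decreases, and (6) fails at $\rho=1$. So $\rho_d>1$, and at $\rho=\rho_d$ equality holds for some $a$. Define
$$\alpha^*_1=1,\qquad\alpha^*_t=\min\Big\{1,\frac{\rho_d-1}{t-1}\Big\}\quad(2\le t\le d).$$
This vector counts an agent's best $\lfloor\rho_d\rfloor$ objects fully and then decays harmonically.

We compare it with a large class of rules. A *separable rule* gives each agent a score in some totally ordered abelian group, and it may return any feasible assignment of maximum total score. An agent's score may depend in any way on her capacities, her scale of utility values, and the multiset of utilities that she receives, but on nothing else. All Σ-OWA rules are separable. With lexicographically ordered scores, so are the Nash, leximin and rank-maximal rules.

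**Theorem 2.** *We have $\rho(\alpha^*)=\rho_d$, and every separable rule has ratio at least $\rho_d$. Moreover,*
$$(d/4)^{1/3}\le\rho_d\le(d/4)^{1/3}+1.$$

*Proof.* Write $\rho=\rho_d$ and $\alpha=\alpha^*$.

*Upper bound.* We apply Lemma 2 with $r=1/\rho$ and $\mu=\min(1,k/\rho)$. We have $\alpha_q\le1$ and $(q-1)\alpha_q\le\rho-1$, so $q\alpha_q\le\rho$. Hence $\mu\alpha_qq\le\min(q,k)$. For $q>k$ we also have
$$\mu\alpha_q(q-k)\le(k/\rho)(\rho-1)=k-rk.$$
This proves (1).

If $\alpha_{a+1}=1$, then (2) holds for either value of $\mu$, since $r\le1$ and $k-a\ge1$. Otherwise $k\ge a+1>\rho$, so $\mu=1$ and $\alpha_{a+1}=(\rho-1)/a$. Then (6) gives
$$\frac ak+\Big(1-\frac ak\Big)\alpha_{a+1}\ge\frac ad+\Big(1-\frac ad\Big)\alpha_{a+1}\ge r,$$
which is (2).

*Lower bound.* Choose $a$ with equality in (6), and put $v=a/(\rho-1)$. Then $a+(d-a)/v=d/\rho<d$, so $v>1$.

For $m\le d$, let $I_m$ be the instance with $m$ objects, each assigned exactly once, and the following agents. One *large* agent has capacity $[0,d]$ and values every object at $v$. Each of $d$ identical *small* agents has capacity $[0,1]$ and values every object at $1$.

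Fix a separable rule. Let $G(q)$ be the large agent's score for $q$ objects, and let $\delta$ be the change in a small agent's score when she receives an object. In $I_m$, giving $q$ objects to the large agent has total score $G(q)-q\delta$, up to a term independent of $q$. Let $q^*$ maximize this expression over $\{0,\dots,d\}$. The rule may give the large agent exactly $q^*$ objects in any $I_m$ with $m\ge q^*$.

- If $q^*\le a$, use $I_d$. The returned assignment has $W_d\le va+d-a=vd/\rho$, while $\mathrm{OPT}_d=vd$.
- If $q^*\ge a+1$, use $I_{q^*}$. The returned assignment has $W_1=v$, while $\mathrm{OPT}_1\ge v+a=\rho v$.

*Estimates.* Inequality (6) is equivalent to
$$(d-a)\rho(\rho-1)\ \ge\ a(d-a\rho)=\frac{d^2}{4\rho}-\rho\Big(a-\frac d{2\rho}\Big)^2.$$
The choice $a=\lceil d/(2\rho)\rceil\in[d-1]$ gives $d\rho^2-\rho\ge d^2/(4\rho)-\rho$. Thus $\rho^3\ge d/4$.

For an $a$ that gives equality we have $a<d/\rho$, so $d-a>d(\rho-1)/\rho$. Hence $d(\rho-1)^2\le d^2/(4\rho)$, and $(\rho-1)^3\le d/4$. ∎

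For $d=2$ we obtain $\rho_2=\sqrt2$ and $\alpha^*=(1,\sqrt2-1)$. By Example 1, this vector is optimal among all deterministic rules. For large $d$ the situation is very different.

## 5 An Algorithm for Robust Assignments

Our algorithm mixes a few of the assignments $A_K$. Taking only a fraction of $A_K$ makes its bundles smaller, so their value is also counted by $W_k$ for much smaller $k$. Precisely, if $x\in P$, $x\ge\lambda A_K$ and $\lambda K\le k$, then $\min(k,n_x)\ge\lambda\min(K,n_{A_K})$ on every layer. Therefore
$$W_k(x)\ge\lambda\,\mathrm{OPT}_K.\tag{7}$$

Let $S$ be the least positive integer with $S^S\ge d$. Then $S=(1+o(1))\ln d/\ln\ln d$.

**Theorem 3.** *Let $\sigma$ be the least ratio of a lottery on a given instance. Then $\sigma\le S$. A $\sigma$-robust lottery and a $(\sqrt\sigma+1)^2$-robust assignment can both be found in deterministic polynomial time. In particular, every instance has a $(1+o(1))\ln d/\ln\ln d$-robust assignment.*

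*Proof.* We first bound $\sigma$. Let $\bar x=\frac1S\sum_{s=1}^SA_{S^s}$. For $k\in[d]$ choose $s\in[S]$ with $S^{s-1}\le k\le S^s$. By (7),
$$W_k(\bar x)\ge\mathrm{OPT}_{S^s}/S\ge\mathrm{OPT}_k/S.$$
Lemma 1 turns $\bar x$ into an $S$-robust lottery.

Next we compute an optimal lottery. We may assume that $d\le\max(2,|O|)$ and $\mathrm{OPT}_1>0$. Maximize $r$ subject to $x\in P$ and $W_k(x)\ge r\,\mathrm{OPT}_k$ for all $k\in[d]$. Each $W_k$ is a non-negative combination of at most $|N||O|$ minima of two affine functions, so this is a linear program of polynomial size.

By concavity, the mean of a $\sigma$-robust lottery is a solution with $r=1/\sigma$. Conversely, Lemma 1 turns any solution with $r>0$ into a $1/r$-robust lottery. So the optimal value is $1/\sigma$, and an optimal solution $x$ gives the required lottery.

It remains to find a single assignment. Put
$$\ell=\lceil\sqrt\sigma\,\rceil,\qquad\rho=\ell+\sigma+\frac\sigma\ell\le(\sqrt\sigma+1)^2,\qquad x'=\frac\ell\rho A_\ell+\Big(1-\frac\ell\rho\Big)x.$$
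By concavity and non-negativity,
$$W_\ell(x')\ge\frac\ell\rho\,\mathrm{OPT}_\ell,\qquad W_k(x')\ge\frac{\ell+1}{\ell\rho}\,\mathrm{OPT}_k\quad\text{for all }k.$$
Use Lemma 1 to find a rounding $A$ of $x'$ with $W_\ell(A)\ge W_\ell(x')$. We show that $A$ is $\rho$-robust.

For $k\le\ell$ we have $W_k(A)\ge\frac k\ell W_\ell(A)\ge\mathrm{OPT}_\ell/\rho\ge\mathrm{OPT}_k/\rho$.

For $k>\ell$ let $c(z)=\min(k,z)-\min(\ell,z)$. Consider a layer with count $y=n_{x'}$. If $y\le\ell$ or $y\ge k$, then $c(n_A)=c(y)$. Otherwise
$$c(y)-c(n_A)\le y-\lfloor y\rfloor\le\frac y{\lfloor y\rfloor+1}\le\frac{\min(k,y)}{\ell+1}.$$
Integrating gives
$$W_k(A)-W_\ell(A)\ge W_k(x')-W_\ell(x')-\frac{W_k(x')}{\ell+1}.$$
Hence $W_k(A)\ge\frac\ell{\ell+1}W_k(x')\ge\mathrm{OPT}_k/\rho$. ∎

### 5.1 A Matching Lower Bound

**Theorem 4.** *For every $d$ there is an instance without conflicts on which every lottery has ratio at least $(1-o(1))\ln d/\ln\ln d$. If conflicts are allowed, the same holds with all utilities in $\{0,1\}$, the same exact load for all agents, and every object assigned exactly once.*

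*Proof.* For large $d$ let
$$g=\lceil\ln\ln d\rceil,\qquad R=g(1+\lceil\ln d\rceil),\qquad p=\lfloor\log_Rd\rfloor+1,\qquad K=R^{p-1}\le d.$$
Take $K$ objects, each assigned exactly once. For $s=0,\dots,p-1$, class $s$ consists of $K/R^s$ agents with capacity $[0,K]$ who value every object at $g^s$. Dividing the objects equally within class $s$ shows that $\mathrm{OPT}_{R^s}\ge Kg^s$.

Consider a $\rho$-robust lottery, and let $y_t$ be the expected fraction of the objects that go to class $t$. Class $t$ contributes at most $Kg^t\min(y_t,R^{s-t})$ to $\mathbb E\,W_{R^s}$. So for every $s$,
$$\frac1\rho\le\sum_{t\le s}y_t\,g^{t-s}+\sum_{t>s}(g/R)^{t-s}.$$
Average over $s$ and use $\sum_ty_t=1$. This gives
$$\frac1\rho\le\frac g{(g-1)p}+\frac g{R-g}=(1+o(1))\frac{\ln\ln d}{\ln d}.$$

For the second claim, replace each agent of value $v$ by a chain of $v$ agents $c_1,\dots,c_v$. Give the chain its own pools $F_1,\dots,F_v$, each of $K$ new objects.

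- Agent $c_1$ has utility $1$ for the original objects.
- For $t\ge2$, agent $c_t$ has utility $1$ for the objects in $F_{t-1}$.
- Every $c_t$ has utility $0$ for the objects in $F_t$.

Add one dummy agent with utility $0$ for the last pool of every chain. All other pairs are conflicts. Every agent has load exactly $K$, and every object is assigned exactly once.

If $c_1$ receives $y$ original objects, she takes $K-y$ objects from $F_1$. The remaining $y$ must go to $c_2$, and so on. Thus all $v$ agents of the chain receive exactly $y$ objects of utility $1$. The chain contributes $v\min(k,y)$ to $W_k$, as the original agent did.

Conversely, every distribution of the original objects extends to a feasible assignment, because exactly $K$ objects are left for the dummy agent. So the two instances have the same attainable vectors $(W_k)_k$. ∎

### 5.2 Generalization to Symmetric Norms

A norm $f$ on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms and OWAs of absolute values. Put $W_f(A)=\sum_if(\omega_i(A))$ and $\mathrm{OPT}_f=\max_AW_f(A)$.

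A symmetric norm is a maximum of OWAs. Theorem 3 nevertheless does not apply, because the maximizing OWA can differ from agent to agent. We show that, for lotteries, this freedom has no asymptotic cost.

**Theorem 5.** *Every instance has a lottery such that, for all symmetric norms $f$ simultaneously,*
$$\mathrm{OPT}_f\le(1+o(1))\frac{\ln d}{\ln\ln d}\cdot\mathbb E\,W_f(A).$$
*By Theorem 4, the leading constant cannot be improved.*

*Proof.* Let $\varphi(a)$ be the value of $f$ on a vector with $a$ ones and $d-a$ zeros. Symmetric norms are monotone on non-negative vectors, and their dual norms are symmetric [7]. We use two consequences.

**(N1)** For $z\ge0$ and $k\in[d]$ we have $f(z)\ge\frac{\varphi(k)}k(z_1+\dots+z_k)$. To see this, set the other coordinates to zero and average over permutations of the first $k$. In particular, $\varphi(a)/a$ is non-increasing.

**(N2)** For non-increasing $z\ge0$ there is an OWA vector $\alpha$ with $\alpha\cdot z=f(z)$ and $\alpha\cdot z'\le f(z')$ for all $z'$. To see this, take a unit vector of the dual norm that attains $f(z)$, and sort its absolute values.

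Let $d$ be large, and set
$$L=\lfloor\log_2d\rfloor+1,\qquad\gamma=\lceil\ln^2L\rceil,\qquad t=\gamma^3,\qquad\eta=(\ln L)^{-1/4},\qquad\kappa=\frac\eta2\sqrt{\gamma/2}.$$
Let $R$ be the largest power of two not exceeding $L/t^2$, and let $T=\lfloor\log_Rd\rfloor+1$. Then
$$T=(1+o(1))\frac{\ln d}{\ln\ln d},\qquad\frac{tR}T=o(1),\qquad\frac L{\kappa^2}\le\frac{8L}{(\ln L)^{3/2}}=o(T).\tag{8}$$

We may assume that $\mathrm{OPT}_1>0$, and we scale each norm so that $\mathrm{OPT}_f=1$. For $j\in[T]$ define
$$V_j=\frac{\varphi(R^{j-1})}{R^{j-1}}\,\mathrm{OPT}_{R^j}.$$
Let $H$ consist of $t$ indices with the largest values $V_j$. Call $f$ *concentrated* if $\sum_{j\in H}V_j\ge1-\eta$. We split the other norms into two further types and find one lottery for each of the three types.

*Step 1: concentrated norms.* Sample $j_1,\dots,j_R$ independently and uniformly from $[T]$. Apply Lemma 1 to $x=\frac1R\sum_{\nu=1}^RA_{R^{j_\nu}}$. This lottery does not depend on $f$.

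If $j$ is sampled, then (7) gives $W_{R^{j-1}}(x)\ge\mathrm{OPT}_{R^j}/R$. By (N1), the conditional expectation of $W_f$ is then at least $V_j/R$.

For $j\in H$, consider the event that exactly one sample lies in $H$ and that this sample is $j$. These events are disjoint, and each has probability $\frac RT(1-t/T)^{R-1}\ge\frac RT(1-tR/T)$. So every concentrated norm satisfies
$$\mathbb E\,W_f\ge(1-tR/T)(1-\eta)/T.\tag{9}$$

*Step 2: the structure of the other norms.* Suppose that $f$ is not concentrated. Then $V_j\le1/t$ for all $j\notin H$. Fix an assignment $B=B_f$ with $W_f(B)=1$. Let $\alpha^i$ be given by (N2) for $\omega_i(B)$, and put $h_i=h_{\alpha^i}$. At integers we have $h_i\le\varphi$.

For $s=0,\dots,L-1$, call the interval $[2^s,2^{s+1})$ *scale $s$*. Let $y_{is}$ be the length of the set of $\theta$ for which $n_B(i,\theta)$ lies in scale $s$. Let the *mass* $m_{is}$ be the integral of $h_i(n_B(i,\theta))$ over this set. The masses sum to $W_f(B)=1$, and concavity gives
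$$m_{is}\le2h_i(2^s)\,y_{is}.\tag{10}$$

Since $R$ is a power of two, each scale lies in one of the *blocks* $[R^{j-1},R^j)$, $j\in[T]$. A count $a$ in block $j$ satisfies
$$h_i(a)\le\varphi(a)\le\frac{\varphi(R^{j-1})}{R^{j-1}}\min(a,R^j).$$
So the total mass in block $j$ is at most $V_j$.

Reset to zero all masses in blocks with index in $H$, and put $w_i=\sum_sm_{is}$. Then (10) still holds, and
$$\eta\le\sum_iw_i\le1,\qquad\sum_im_{is}\le1/t\quad\text{for every }s.$$
Call agent $i$ *flat* if $m_{is}\le w_i/\gamma$ for all $s$, and *peaked* otherwise. Call $f$ *flat* if the flat agents have total mass at least $\eta/2$. Otherwise call $f$ *peaked*; its peaked agents then have total mass at least $\eta/2$.

We now construct vectors $U(f),Y(f)\in\mathbb R^L_{\ge0}$ such that, whenever $f$ and $f'$ are both flat or both peaked,
$$W_f(B_{f'})\ge\sum_sU_s(f)\,Y_s(f'),\qquad\sum_s\sqrt{U_s(f)\,Y_s(f)}\ge\kappa.\tag{11}$$

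*Flat norms.* In this case all sums over $i$ range over flat agents. Put $U_s=\sum_iw_ih_i(2^s)$ and $Y_s=\sum_iy_{is}$.

The OWA vector $\bar\alpha=\sum_iw_i\alpha^i$ satisfies $\bar\alpha\cdot z\le f(z)$ for all $z$, and $h_{\bar\alpha}(2^s)=U_s$. Hence
$$W_f(B_{f'})\ge\int h_{\bar\alpha}(n_{B_{f'}})\ge\sum_sU_s(f)Y_s(f').$$
By Cauchy–Schwarz, (10) and flatness,
$$\sqrt{U_sY_s}\ge\sum_i\sqrt{w_ih_i(2^s)y_{is}}\ge\sum_i\sqrt{w_im_{is}/2}\ge\sqrt{\gamma/2}\,\sum_im_{is}.$$
Summing over $s$ gives the second part of (11).

*Peaked norms.* For each peaked agent choose a scale $s(i)$ with $m_{i,s(i)}>w_i/\gamma$. Put $U_s=\varphi(2^s)$. Let $Y_s$ and $M_s$ be the sums of $y_{is}$ and of $m_{is}$, respectively, over the peaked agents with $s(i)=s$.

The first $2^s$ entries of $\omega_i(B)$ are at least $y_{is}$. Applying this to $B_{f'}$ at the chosen scale of each of its peaked agents, and using the monotonicity of $f$, gives the first part of (11).

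By (10) we have $U_sY_s\ge M_s/2$. Also $M_s\le1/t$ and $\sum_sM_s\ge\eta/(2\gamma)$. Therefore
$$\sum_s\sqrt{U_sY_s}\ge\sqrt{t/2}\,\sum_sM_s\ge\sqrt{t/2}\cdot\frac\eta{2\gamma}=\kappa.$$

*Step 3: lotteries for flat and for peaked norms.* Take any finitely supported distribution on the norms of one of these two types, and draw $f$ and $f'$ from it independently. By (11) and two applications of Cauchy–Schwarz,
$$\mathbb E\,W_f(B_{f'})\ge\sum_s\mathbb E[U_s]\,\mathbb E[Y_s]\ge\sum_s\big(\mathbb E\sqrt{U_sY_s}\big)^2\ge\kappa^2/L.$$
So against each such distribution, some assignment has expected value at least $\kappa^2/L$.

By the minimax theorem, for every finite set of norms of this type there is a lottery with $\mathbb E\,W_f\ge\kappa^2/L$ for all of them. Lotteries form a compact set and each of these conditions is closed. Hence one lottery satisfies the conditions for all norms of the type.

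*Step 4: mixing.* By (9), the first lottery loses a factor of at most $T/((1-tR/T)(1-\eta))$ on concentrated norms. The other two lose at most $L/\kappa^2$ on their types. Choose among the three lotteries with probabilities proportional to these factors. For every norm, the loss is then at most the sum of the three factors. By (8), this sum is $(1+o(1))T$. ∎

## 6 Numerical Comparison

The table evaluates Corollary 1 and Theorem 2. Its entries are exact worst-case ratios, rounded to two decimals; they are not measurements on conference data.

| Load $d$ | 2 | 3 | 7 | 20 | 100 |
|---|---|---|---|---|---|
| Utilitarian | 2 | 3 | 7 | 20 | 100 |
| Harmonic | 1.50 | 1.67 | 1.91 | 2.78 | 5.52 |
| Optimal vector $\alpha^*$ | 1.41 | 1.50 | 1.78 | 2.27 | 3.46 |

The experiments in [10] have $d=7$. For this load, $\rho_7=(1+\sqrt{281})/10$ and
$$\alpha^*\approx(1,\ 0.776,\ 0.388,\ 0.259,\ 0.194,\ 0.155,\ 0.129).$$
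So at conference loads the harmonic vector is close to the safest vector, and it is far safer than the utilitarian one.

For all loads in the table, $\rho_d$ is smaller than the bound $(\sqrt S+1)^2$ of Theorem 3. That bound is the better one only for large loads. At $d=10^4$, for example, it is below $12$, while $\rho_d>13.5$. By Observation 1 the ratio of a given assignment can be computed in polynomial time, so an organizer can run both methods and keep the better result.

## 7 Conclusions

We have determined the cost of not knowing the reviewers' common OWA vector when utilities are non-negative. For Σ-OWA rules, and for separable rules in general, the best ratio is exactly $\rho_d\approx(d/4)^{1/3}$. For unrestricted rules it is $(1+o(1))\ln d/\ln\ln d$, with or without randomization.

Our proof of Theorem 5 uses both randomization and the minimax theorem. We do not know whether its lottery can be computed efficiently, or whether a single assignment achieves the same factor for all symmetric norms. It would also be interesting to find the smallest $d$ for which some deterministic rule has a better ratio than $\alpha^*$.
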